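# The Spectrum of the Strongest Adversarial Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency analyses of adversarial examples usually describe the input gradient, although an attack is meant to maximize the loss over a whole ball. We ask whether the maximizer has the spectrum of the gradient. For wide two-layer ReLU networks with coloured Gaussian weights, we compute its limiting spectrum exactly, at every radius proportional to the norm of the image. The network is not approximately linear at such radii. Even so, the low-frequency ratios of the maximizer and the gradient differ by less than 0.022 for every weight spectrum, image, radius and cut-off in our model, and by less than 0.15 if an arbitrary linear term is added. We also find the sign of the difference at small radii. This agreement depends on the architecture. In deep ReLU networks the maximizer collapses onto a filtered copy of the image, and with cosine activations it becomes white at large radii. The gradient has the same spectrum in all three cases.

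## 1 Introduction

Adversarial perturbations have been placed in almost every part of the spectrum. Yin et al. (2019) found them spread evenly across frequencies for normally trained models. Maiya et al. (2021) showed that the answer varies with the dataset, and Ortega Caro et al. (2020) that it varies with the architecture. Krishnamachari et al. (2023) observed that perturbations found by projected gradient descent (PGD) have spectra resembling that of the input gradient.

Our starting point is *A frequency domain analysis of gradient-based adversarial examples* (Anonymous; FDA below). It studies the share of energy in the low-frequency components (LFC) of perturbations of a two-layer network. It argues that this share increases along training and along PGD iterations, and that for the fast gradient method (FGM) it stays below the share in the image. Its PGD analysis discards the curvature of the network, so every step is parallel to the gradient at the clean image. Its experiments, however, use a fixed budget per pixel, at which a positive fraction of the neurons can switch. This leaves a question: **what is the spectrum of the perturbation that PGD is trying to find?**

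The sharp results on attacks against random networks (Bubeck et al., 2021; Bartlett et al., 2021; Montanari & Wu, 2022) concern one gradient step of vanishing relative size, with white weights. At larger radii the attack problem is a spin glass. Ground states on a sphere are known (Chen & Sen, 2017). On products of spheres there are variational formulas for the free energy (Bates & Sohn, 2022) and for the value reached by stable algorithms (Huang & Sellke, 2023). Those formulas take the energy in each block of coordinates as given, whereas here the division of energy among frequencies is the unknown.

We prove the following for two-layer ReLU networks.

- All nearly optimal perturbations share one explicit power spectrum and one cross-spectrum with the image (Theorem 1).
- This spectrum is uniformly close to that of the gradient, however large the radius (Theorem 2).
- At small radii, optimizing the attack can raise or lower the LFC ratio, depending on where the gradient's low-frequency bias comes from (Theorem 3).

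For other architectures with the same gradient spectrum, the answer is different.

- With increasing depth, the maximizer tends to a filtered copy of the image, whose LFC ratio can exceed that of the image (Theorem 4).
- With cosine activations and increasing radius, it becomes white (Theorem 5).

Section 2 gives the model, Section 3 the results and Section 4 an example. The proofs are in the Appendix.

## 2 Background

### 2.1 Preliminaries

**Notations.** For $u,v\in\mathbb R^d$ put $\langle u,v\rangle=u^Tv/d$ and $|u|^2=\langle u,u\rangle$. Thus $|u|$ is the size per pixel, while $\|u\|$ is the Euclidean norm. "W.h.p." means with probability tending to one as $d\to\infty$.

**Fourier coordinates.** Vectors are written in the real orthonormal Fourier basis, ordered by frequency, and coordinate $k$ is placed at $\omega=k/d$. Products of vectors are coordinatewise. A *band* $B\subset[0,1]$ is a finite union of intervals, and
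$$\tau_B(u)=|1_Bu|^2/|u|^2 .$$
For $B=[0,\omega_c]$ this is the LFC ratio of FDA.

**Setup.** With $\sigma(z)=\max(z,0)$, the network is
$$f(u)=\sqrt{\frac2{md}}\sum_{r=1}^m a_r\sigma(w_r^Tu)+\langle\beta,u\rangle. \tag{1}$$

**Assumption 1.** The $a_r$ are uniform signs and $w_r\sim N(0,\operatorname{diag}(\lambda(k/d))/d)$, all independent. The weight spectrum $\lambda:[0,1]\to(0,\infty)$ is Lipschitz.

**Assumption 2.** $d\to\infty$ and $m/d\to\infty$, at any rate.

**Assumption 3.** The image $x$ and the vector $\beta$ are deterministic, with uniformly bounded coordinates. The empirical law of $(k/d,x_k,\beta_k)$ converges. We write $[\,\cdot\,]$ for averages under its limit, so that for example $[\lambda x^2]=\lim\frac1d\sum_k\lambda(k/d)x_k^2$. We assume $[x^2]>0$.

This covers power-law amplitudes $(\omega+\omega_0)^{-\alpha}$ with $\omega_0>0$. The model allows two kinds of low-frequency bias. The term $\beta$ imitates the multiple of the image that training adds to the gradient in FDA. A decreasing $\lambda$ imitates the coloured Gaussian weights found in trained networks by Guth et al. (2023). We assume these features and do not derive them from training.

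### 2.2 The gradient and the strongest perturbation

Write $f(u)=h(\sqrt\lambda u)+\langle\beta,u\rangle$, where
$$h(v)=\sqrt{2/(md)}\;a^T\sigma(Wv/\sqrt d)$$
and $W\in\mathbb R^{m\times d}$ is standard Gaussian. If $v,v'$ form an angle $\theta$, then (Cho & Saul, 2009)
$$\mathbb Eh(v)h(v')=\frac{|v||v'|}{d}\,\xi(\cos\theta),\qquad \xi(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
We have $\xi'(\cos\theta)=1-\theta/\pi$ and $\xi''(\cos\theta)=1/(\pi\sin\theta)$.

Conditioning on $a$ and $W\sqrt\lambda x$ shows that $d\,\nabla f(x)=\beta+\sqrt\lambda z$, with $z$ standard Gaussian, up to an error $o_P(1)$ in $|\cdot|$. The ratio of the FGM perturbation therefore tends to
$$\tau_B^\nabla=\frac{[1_B(\beta^2+\lambda)]}{[\beta^2+\lambda]}. \tag{2}$$

Fix $\epsilon>0$. We call a random $\delta$ with $|\delta|\le\epsilon$ a **strongest perturbation** if
$$f(x+\delta)\ge\max_{|\delta'|\le\epsilon}f(x+\delta')-o_P(1).$$
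Maximizing the logistic or squared loss amounts to maximizing $f$ or $-f$, and $-f$ also has the form (1). Gradients of $h$ at angle $\theta$ have correlation $1-\theta/\pi$, so a linearization at $x$ is not valid on this ball.

## 3 Main Results

### 3.1 The exact spectrum

For $t>-1/\max\lambda$, define the filter $R_t$ and the scalar $J(t)$ by
$$R_t=(1+t\lambda)^{-1},\qquad J(t)=[\lambda^2R_t^2].$$
The function $J$ is convex and strictly decreasing. Its range is $(0,\infty)$ because $\lambda$ is Lipschitz. Let $\theta_*=0.3432\ldots$ be the root of $\cot\theta=\pi-\theta$ in $(0,\pi/2)$.

The answer involves three scalars: $\kappa>0$, $t_0\in(-1/\max\lambda,0)$ and $\theta_0\in(0,\theta_*]$. Given these, put
$$t(\theta)=J^{-1}\!\Big(J(t_0)\frac{\sin\min(\theta,\theta_0)}{\sin\theta_0}\Big),\qquad 0<\theta\le\pi,$$
$$y=x+\kappa\beta,\qquad \bar\delta=R_{t_0}y-x,\qquad T=\frac1\pi\int_0^\pi R_{t(\theta)}^2\,d\theta .$$
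The scalars must satisfy
$$\cot\theta_0+\theta_0-\pi=\frac{\pi[\lambda R_{t_0}^2y^2]}{\kappa^2J(t_0)}, \tag{3}$$
$$\int_0^{\pi/2}t(\theta)\sin\theta\,d\theta=0, \tag{4}$$
$$[\bar\delta^2]+\kappa^2[\lambda T]=\epsilon^2. \tag{5}$$

**Theorem 1 (Spectrum of the strongest perturbation).** *For every $\epsilon>0$, equations (3)–(5) have a solution. For any solution, any strongest perturbation $\delta$ and any band $B$, in probability,*
$$\tau_B(\delta)\to\tau_B^\star:=\frac{[1_B(\bar\delta^2+\kappa^2\lambda T)]}{\epsilon^2},\qquad \langle1_Bx,\delta\rangle\to[1_Bx\bar\delta].$$

**Remark.** Let $\beta=0$. Then FGM is asymptotically uncorrelated with the image. The strongest perturbation contains $\bar\delta=(R_{t_0}-1)x$, and $R_{t_0}>1$. In the terms of FDA, it has a component whose phase difference with the image is zero at every frequency.

### 3.2 Rigidity of the LFC ratio

Let
$$c_*=\frac1\pi\Big(\frac{\cos\theta_*}{\sin^{1/3}\theta_*}+\int_0^{\theta_*}\sin^{2/3}\theta\,d\theta\Big)^3=0.9788\ldots$$

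**Theorem 2 (Rigidity at all radii).** *If $\beta=0$, then for all $\lambda,x,\epsilon$ and $B$,*
$$\tau_B^\star\ge c_*\tau_B^\nabla\qquad\text{and}\qquad|\tau_B^\star-\tau_B^\nabla|\le1-c_*<0.022.$$
*For arbitrary $\beta$, we have $|\tau_B^\star-\tau_B^\nabla|\le(2-2\sqrt{c_*})^{1/2}<0.15$.*

**Remark.** The constants do not depend on $\max\lambda/\min\lambda$. For $\beta=0$, one gradient predicts within 2.2 percentage points how much of the strongest perturbation's energy any ideal low-pass filter removes.

To describe the remaining difference, put
$$H(\lambda)=\int_0^1\Big(1-\big(1+\lambda J^{-1}(rJ(0))\big)^{-2}\Big)dr.$$
This is positive and strictly increasing in $\lambda$.

**Theorem 3 (Direction of the correction).** *As $\epsilon\to0$,*
$$\tau_B^\star-\tau_B^\nabla=\frac{[\lambda^2]\,\big(\tau_B^\nabla[\lambda H]-[1_B\lambda H]\big)}{\pi^2[\lambda x^2]\,[\beta^2+\lambda]^2}\,\epsilon^2+o(\epsilon^2).$$
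*Let $B=[0,\omega_c]$ with $0<\omega_c<1$. The coefficient is positive if $\lambda$ is constant and $\tau_B^\nabla>\omega_c$. It is negative if $\beta=0$ and $\lambda$ is strictly decreasing.*

**Remark.** Optimizing the attack strengthens a low-frequency bias carried by the linear term, which is the direction that FDA suggests for PGD. It weakens a bias carried by the covariance of the weights.

### 3.3 Depth moves the perturbation onto the image

Consider an infinitely wide ReLU network without biases, with $L$ hidden layers, the first layer as in Assumption 1 and the others i.i.d. Gaussian. It is $f_L(u)=h_L(\sqrt\lambda u)$, where $h_L$ is the centred Gaussian field with covariance $|v||v'|\xi^{\circ L}(\cos\theta)/d$. Since $\xi(1)=\xi'(1)=1$, its gradient obeys (2) with $\beta=0$ at every depth.

**Theorem 4 (Collapse onto the image).** *Let $0<\chi<1/\max\lambda$, and put*
$$\delta^\circ=\frac{\chi\lambda}{1-\chi\lambda}\,x,\qquad \epsilon^2=[(\delta^\circ)^2].$$
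*There are constants $C,L_0$ such that the following holds w.h.p. for each $L\ge L_0$ and $\eta\in[0,1]$. Every $\delta$ with $|\delta|\le\epsilon$ and $f_L(x+\delta)\ge(1-\eta)\max_{|\delta'|\le\epsilon}f_L(x+\delta')$ satisfies*
$$|\delta-\delta^\circ|^2\le C\Big(\eta+\sqrt{\log\log L/\log L}\Big).$$

**Remark.** Every radius arises from some $\chi$ if the power spectrum of $x$ is bounded below. The vector $\delta^\circ=(R_{-\chi}-1)x$ has the form of the in-phase component in Theorem 1, and now it takes almost the whole budget. The small remainder selects a peak of the network, and $\delta^\circ$ amplifies that peak.

For constant $\lambda$, the gradient is white while $\delta^\circ\propto x$, so their LFC ratios can differ by almost one. For strictly decreasing $\lambda$, the ratio $\delta^\circ_k/x_k$ decreases with frequency, so $\delta^\circ$ is more concentrated at low frequencies than the image. Both trends are opposite to those in Theorems 2 and 3 of FDA for FGM on two layers.

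### 3.4 Cosine activations whiten the perturbation

An infinitely wide two-layer network with cosine activations and uniform random biases is $h_{\cos}(\sqrt\lambda u)$, where $h_{\cos}$ is the centred Gaussian field with covariance $e^{-|v-v'|^2/2}/d$ (Rahimi & Recht, 2007). Its gradient again obeys (2) with $\beta=0$.

**Theorem 5 (Whitening).** *For every band $B$ and $\eta>0$ there is $\epsilon_0$ such that, for each $\epsilon\ge\epsilon_0$, any strongest perturbation of this network satisfies $|\tau_B(\delta)-[1_B]|\le\eta$ w.h.p.*

## 4 Example

We report no experiments, but the case $\lambda\equiv1$, $\beta=0$ can be solved by hand. Here $1+t(\theta)=(1+t_0)\sqrt{\sin\theta_0/\sin\theta}$ for $\theta\le\theta_0$, and (4) gives
$$R_{t_0}=\cos\theta_0+\int_0^{\theta_0}\!\sqrt{\sin\theta_0\sin\theta}\,d\theta,\qquad T=R_{t_0}^2\,\frac{\pi-\theta_0+\tan(\theta_0/2)}{\pi}.$$
As $\epsilon\to\infty$ we get $\theta_0\to\theta_*$, $R_{t_0}\to1.019\ldots$ and $T\to0.982\ldots$. Theorem 2 rests on the bound $T\ge c_*$, and this example shows that the constant in that bound is within $0.004$ of the best possible.

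## 5 Conclusion

For wide random two-layer ReLU networks, the gradient is a reliable guide to the spectrum of the strongest perturbation, even where linearization fails. For other architectures with the same gradient spectrum, the strongest perturbation can be image-like or white.

Our results concern $l_2$ balls and Gaussian weights, and we do not claim that PGD finds the maximizer. The exact spectrum at a fixed depth $L\ge2$ and the $l_\infty$ problem remain open.

## References

Aizenman, Sims and Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*, 2003.

Anonymous. A frequency domain analysis of gradient-based adversarial examples. Manuscript under double-blind review.

Bartlett, Bubeck and Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.

Bates and Sohn. Free energy in multi-species mixed p-spin spherical models. *Electron. J. Probab.*, 2022.

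Bubeck, Cherapanamjeri, Gidel and Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863, 2021.

Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

Chen and Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Comm. Math. Phys.*, 2017.

Cho and Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.

Guth, Ménard, Rochette and Mallat. A rainbow in deep network black boxes. Preprint, 2023.

Huang and Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.

Krishnamachari, Ng and Foo. Fourier sensitivity and regularization of computer vision models. arXiv:2301.13514, 2023.

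Maiya et al. A frequency perspective of adversarial robustness. arXiv:2111.00861, 2021.

Mézard and Parisi. Replica field theory for random manifolds. *J. Physique I*, 1991.

Montanari and Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

Ortega Caro et al. Local convolutions cause an implicit bias towards high frequency adversarial examples. arXiv:2006.11440, 2020.

Rahimi and Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Subag. Following the ground-states of full-RSB spherical spin glasses. arXiv:1812.04588, 2018.

Yin, Gontijo Lopes, Shlens, Cubuk and Gilmer. A Fourier perspective on model robustness in computer vision. *NeurIPS*, 2019.

## A Proofs

We replace the constraint by a quadratic penalty, prove matching bounds on the penalized maximum, and differentiate the upper bound band by band.

The upper bound adapts the method of Guerra (2003), in the cascade form of Aizenman et al. (2003). The lower bound adapts the orthogonal increments of Subag (2018) and the gradual revelation of disorder of Huang & Sellke (2023). Mixtures of resolvents such as $T$ appear in the replica theory of Mézard & Parisi (1991).

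We use the Sudakov–Fernique inequality in the following form (see Chatterjee, 2005). If two Gaussian processes on a countable set have equal means, and the increments of the first have no larger variance, then the expected supremum of the first is no larger.

### A.1 The scalar equations

Write $R=R_{t_0}$ and
$$Q=\frac{\kappa^2J(t_0)}{\pi\sin\theta_0},\qquad \Gamma=\frac1\pi\int_0^\pi[\lambda R_{t(\theta)}]\,d\theta,\qquad \varrho^2=[(R-1)^2y^2]+\kappa^2[\lambda T].$$
Equation (3) says that
$$[\lambda R^2y^2]=Q\bar q,\qquad\text{where }\bar q=\cos\theta_0-(\pi-\theta_0)\sin\theta_0\ge0. \tag{6}$$

**Lemma 1.** *For each $\kappa>0$, equations (3) and (4) have a solution. Every solution satisfies:*

(a) *$t(\cdot)$ is convex and nonincreasing, and $-t_0\cos\theta_0\le\theta_0^2J(t_0)^{-1/2}$;*

(b) *$\kappa^2\Gamma=\varrho^2+[(R-1)y^2]$;*

(c) *$\varrho^2\le\kappa^2[\lambda]$, and $T\ge c_*$ at every frequency.*

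*Proof.* The left side of (3) decreases from $\infty$ to $0$ on $(0,\theta_*]$. So (3) defines $\theta_0$ as a continuous function of $t_0\in(-1/\max\lambda,0]$.

Since $t\le J(t)^{-1/2}$, for $\theta\le\theta_0$ we have
$$t(\theta)\sin\theta\le\sqrt{\sin\theta_0\sin\theta/J(t_0)}.$$
The integral in (4) is therefore continuous in $t_0$ and at most $t_0\cos\theta_0+\theta_0^2J(t_0)^{-1/2}$. It is positive at $t_0=0$ and negative near $-1/\max\lambda$, so it has a zero.

(a) The inequality follows from the last bound. Convexity holds because $J^{-1}$ is convex and decreasing, while $\sin\min(\theta,\theta_0)$ is concave and nondecreasing.

(b) We have $\lambda R_t-\lambda R_t^2=t\lambda^2R_t^2$. Using (4) and then (6),
$$\kappa^2(\Gamma-[\lambda T])=\frac{\kappa^2}\pi\int_0^\pi tJ(t)\,d\theta=Q\int_0^{\theta_0}t\sin\theta\,d\theta+Qt_0(\pi-\theta_0)\sin\theta_0=-t_0[\lambda R^2y^2].$$
Finally, $-t_0\lambda R^2=(R-1)^2+(R-1)$.

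(c) By (b), $R\ge1$ and Cauchy–Schwarz,
$$\varrho^2\le\kappa^2\Gamma\le\kappa^2\sqrt{[\lambda][\lambda T]}\le\kappa\varrho\sqrt{[\lambda]}.$$
For the second claim, let $d\mu=\sin\theta\,d\theta$ on $(0,\pi/2]$ and $w=1/(\pi\sin\min(\theta,\theta_*))$. The function $t$ is constant on $[\theta_*,\pi]$, and $\int_{\theta_*}^{\pi/2}w\,d\mu=(\pi-\theta_*)/\pi$. Hence $T=\int wR_t^2\,d\mu$. Also $\int R_t^{-1}d\mu=1$ by (4). Hölder's inequality gives
$$c_*^{1/3}=\int w^{1/3}d\mu=\int(wR_t^2)^{1/3}(R_t^{-1})^{2/3}d\mu\le T^{1/3}.\qquad\square$$

In A.2 and A.3 we fix $\kappa$ and a solution of (3) and (4).

### A.2 The upper bound

**Lemma 2.** *Let $\phi=1+c1_B$ and $b=y+c'1_Bx$, for constants $c,c'$ with $\inf(\phi+t_0\lambda)>0$. Put $U(u)=(2\langle b,u\rangle-\langle u,\phi u\rangle)/(2\kappa)$. For every fixed $K\ge1$,*
$$\max_{|u|\le K}\{h(\sqrt\lambda u)+U(u)\}\le\mathcal D(\phi,b)+o_P(1),$$
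*where*
$$\mathcal D(\phi,b)=\frac\kappa{2\pi}\int_0^\pi\Big[\frac{\lambda}{\phi+t(\theta)\lambda}\Big]d\theta+\frac1{2\kappa}\Big[\frac{b^2}{\phi+t_0\lambda}\Big].$$

*Proof.* Throughout, $v=\sqrt\lambda u$.

**Step 1: reduction to a Gaussian field.** Let $M=m/d$. W.h.p. $\|W\|_{\rm op}\le2\sqrt m$, and then $h$ is $3\sqrt M$-Lipschitz in $|\cdot|$. Take a $1/M$-net $\mathcal N$ of the ball with at most $(3KM)^d$ points, and put $\nu=M^{1/8}$. The maximum differs by $o_P(1)$ from
$$F=\frac1{\nu d}\log\sum_{u\in\mathcal N}e^{\nu d(h(v)+U(u))}.$$

We have $\nu d\,h=\zeta\sum_rX_r$, with $\zeta=\nu\sqrt{2/M}\to0$ and $X_r(v)=a_r\sigma((Wv)_r/\sqrt d)$. Replace the $X_r$, one at a time, by independent centred Gaussian processes with the same covariance. As a function of one summand $X$, the quantity $\nu dF$ is a constant plus
$$\varphi(\zeta)=\log\int e^{\zeta X}d\mu,$$
where $\mu$ is a probability measure on $\mathcal N$ independent of $X$.

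The expectations of $\varphi'(0)$ and $\varphi''(0)$ are unchanged by the replacement. By Jensen's inequality,
$$|\varphi^{(i)}(\zeta)|\le8\int|X|^ie^{\zeta X}d\mu\int e^{-\zeta X}d\mu\qquad(i=1,3).$$
The variables $X(v)$ are uniformly sub-Gaussian, so the right side is bounded in $L^2$ for $0\le\zeta\le1$. The total change in $\mathbb EF$ is thus $O(m\zeta^3/(\nu d))=O(M^{-1/4})$. The Efron–Stein inequality gives $\operatorname{Var}F=O(m\zeta^2/(\nu d)^2)=O(1/d)$.

It remains to bound $\mathbb E\max_{\mathcal N}(\hat h+U)$, where $\hat h$ is Gaussian with the covariance of $h$.

**Step 2: a cascade.** Use the variable $s=1-\theta/\pi$ and put $\rho(s)=\cos\theta$, so that $\xi'(\rho(s))=s$. By Lemma 1(a), $t$ is convex and nondecreasing in $s$. It is therefore an increasing limit of functions $\hat t$, each the maximum of $t_0$ and finitely many tangent lines.

Such a $\hat t$ equals $t_0$ on $[0,s_0]$ and has slope $\kappa\gamma_j$ on $[s_{j-1},s_j]$, where
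$$\tfrac12<s_0<\dots<s_n=1,\qquad 0<\gamma_1<\dots<\gamma_n.$$
By (4), $\hat c:=-\int_{1/2}^1\hat t\,d\rho$ decreases to $0$ as $\hat t\uparrow t$. Put
$$\vartheta(s)=\int_{1/2}^s\rho=s\rho(s)-\xi(\rho(s))+\xi(0).$$
Integration by parts gives
$$\ell:=\kappa\sum_j\gamma_j\big(\vartheta(s_j)-\vartheta(s_{j-1})\big)=\hat t(1)+\hat c.$$

Consider the tree with leaves $\alpha\in\mathbb N^n$. Label the children of each vertex of depth $j-1$ by the points of an independent Poisson process with intensity function $r\mapsto d\gamma_je^{-d\gamma_jr}$. Let $\eta_\alpha$ be the sum of the labels along the path to $\alpha$.

Give the vertices further independent marks, identically distributed within each level, and let $X_\alpha$ be a function $X_n$ of the marks along the path. Define
$$X_{j-1}=(d\gamma_j)^{-1}\log\mathbb E_je^{d\gamma_jX_j},$$
where $\mathbb E_j$ integrates the mark of level $j$. When these quantities are finite and $X_0$ is integrable,
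$$\mathbb E\sup_\alpha(\eta_\alpha+X_\alpha)=\mathbb E\sup_\alpha\eta_\alpha+\mathbb EX_0. \tag{7}$$
Indeed, adding i.i.d. variables $X$ to the points of a level-$j$ process shifts it, in law, by $(d\gamma_j)^{-1}\log\mathbb Ee^{d\gamma_jX}$. Apply this from the leaves upward. The resulting Gumbel variables have the required exponential moments because $\gamma_{j-1}<\gamma_j$.

**Step 3: comparison.** Using Gaussian marks, construct independent centred processes $z_\alpha\in\mathbb R^d$ and $Y_\alpha\in\mathbb R$. Their covariances are $s_jI$ and $\vartheta(s_j)/d$ when the two paths last meet at depth $j$. Let $g$ be an independent standard normal, and compare
$$\hat h(v)+|v|Y_\alpha\qquad\text{with}\qquad\langle z_\alpha,v\rangle+|v|g\sqrt{\xi(0)/d}.$$
If $r$ is the cosine between $v$ and $v'$, the first covariance minus the second is
$$\frac{|v||v'|}d\Big(\xi(r)-\xi(\rho(s_j))-s_j\big(r-\rho(s_j)\big)\Big).$$
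This is nonnegative by convexity of $\xi$, and it vanishes on the diagonal. So the first process has the smaller increments.

Add $U(u)-\ell|v|^2/(2\kappa)+\eta_\alpha$ to both processes, and apply Sudakov–Fernique conditionally on $\eta$. On the left, choose $u$ to maximize $\hat h+U$. By (7), the term $|v|Y_\alpha$ then contributes exactly $\ell|v|^2/(2\kappa)$. On the right, drop the term in $g$ at a cost $O(d^{-1/2})$, and maximize over all $u\in\mathbb R^d$. With $D(s)=\phi+(\hat t(s)+\hat c)\lambda>0$, we obtain
$$\mathbb E\max_{\mathcal N}(\hat h+U)\le\mathbb EX_0+O(d^{-1/2}),\qquad X_\alpha=\frac1d\sum_k\frac{(b_k+\kappa\sqrt{\lambda_k}\,z_{\alpha k})^2}{2\kappa D_k(1)}.$$

For a standard normal $Z$ and $A>\gamma\varsigma^2$,
$$\frac1\gamma\log\mathbb Ee^{\gamma(p+\varsigma Z)^2/(2A)}=\frac{p^2}{2(A-\gamma\varsigma^2)}+\frac1{2\gamma}\log\frac A{A-\gamma\varsigma^2}.$$
In each coordinate, level $j$ therefore replaces $D(s_j)$ by $D(s_{j-1})$ and adds $\frac\kappa2\int_{s_{j-1}}^{s_j}\lambda/D$. After averaging the root mark,
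$$\mathbb EX_0=\frac1d\sum_k\Big(\frac{b_k^2}{2\kappa D_k(0)}+\frac\kappa2\int_0^1\frac{\lambda_k}{D_k(s)}ds\Big).$$
Let $d\to\infty$ and then $\hat t\uparrow t$, using bounded convergence. $\square$

### A.3 The lower bound

**Lemma 3.** *For every $\eta>0$, w.h.p. there is $u$ with $h(\sqrt\lambda u)\ge\kappa\Gamma-\eta$ and $|u-y|^2\le\varrho^2+\eta$.*

*Proof.* **Step 1: the schedule.** Define $A(q)=\xi'(q)$ on $[\cos\theta_0,1]$, and continue it to $[\bar q,\cos\theta_0]$ by its tangent line. By the definition of $\bar q$, we have $A(\bar q)=0$. Since $\xi'$ is convex on $[0,1]$, we have $A\le\xi'$ and $A'\ge\xi''$. Hence $p=A/\xi'$ is nondecreasing from $0$ to $1$.

With $\tilde t(q)=t(\arccos q)$, the definitions give, for bounded $F$,
$$\kappa^2J(\tilde t(q))A'(q)=Q,\qquad\int_{\bar q}^1F(\tilde t(q))A'(q)\,dq=\frac1\pi\int_0^\pi F(t(\theta))\,d\theta. \tag{8}$$
Fix $n$, and put $\Delta=(1-\bar q)/n$ and $q_j=\bar q+j\Delta$. Let $R^{(j)}$ and $J_j$ be $R_t$ and $J(t)$ at $t=\tilde t(q_{j-1})$. Put $c_j=[\lambda R^{(j)}]/\sqrt{J_j}$.

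**Step 2: the construction.** Let $\bar v=\sqrt\lambda Ry$, and let $e_0$ be a deterministic Euclidean unit vector with $\bar v=\|\bar v\|e_0$. Give each neuron an independent uniform mark $\upsilon_r\in[0,1]$. Let $\Phi$ be the standard normal distribution function. For $j=1,\dots,n$, define vectors in $\mathbb R^m$ by
$$Y_{j-1}=\sqrt{\bar q}\,We_0+\sqrt\Delta\sum_{1\le i<j}We_i,\qquad \psi_j=\sqrt2\,a\,1\{\upsilon\le p(q_j)\}\,\Phi\Big(\frac{Y_{j-1}}{\sqrt{1-q_{j-1}}}\Big).$$
Let $o_1,\dots,o_j$ be the Gram–Schmidt vectors of $\psi_1,\dots,\psi_j$, completed by a fixed rule if these are dependent. Let $P_j$ project off $e_0,\dots,e_{j-1}$, and let $e_j$ be the unit vector along $P_j(\lambda R^{(j)}P_jW^To_j)$. Finally, set
$$v=\bar v+\sqrt{Qd\Delta}\sum_{j=1}^ne_j,\qquad u=v/\sqrt\lambda.$$

**Step 3: conditioning.** The construction reveals $We_0,W^To_1,We_1,\dots$ in this order. At each stage, the block of $W$ orthogonal to all queried vectors is conditionally a fresh Gaussian matrix. Complete each revealed projection with independent noise. This gives independent standard Gaussian vectors $z_j\in\mathbb R^d$ and $g_j\in\mathbb R^m$, each independent of $(a,\upsilon)$ and of everything revealed earlier, such that $We_0=g_0$ and
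$$P_jW^To_j=P_jz_j,\qquad We_j=g_j+\sum_{i\le j}(z_i^Te_j-o_i^Tg_j)\,o_i.$$

For $i<j$, both $e_i^Tz_j$ and $e_i^T(\lambda R^{(j)}z_j)$ are $O_P(1)$. The law of large numbers then gives
$$\big|\sqrt d\,e_j-\lambda R^{(j)}z_j/\sqrt{J_j}\big|=o_P(1). \tag{9}$$
Thus $z_i^Te_j=\sqrt d\,(c_j1_{i=j}+o_P(1))$. Also $o_i^Tg_j=O_P(1)$ for $i\le j$. Hence
$$\|We_j-g_j-\sqrt d\,c_jo_j\|=o_P(\sqrt d). \tag{10}$$

Define $\hat Y_j$ (for $j\le n$) and $\hat\psi_j$ by the same formulas, with $g_i$ in place of $We_i$, and put $\hat\psi_0=0$. These arrays are i.i.d. across neurons. Since $d=o(m)$ and $\Phi$ is Lipschitz, $\|\psi_j-\hat\psi_j\|=o_P(\sqrt m)$.

For a single neuron, $\Phi(\hat Y_j/\sqrt{1-q_j})$ is the conditional probability of $\{\hat Y_n>0\}$ given $g_0,\dots,g_j$. Its second moment is $\xi'(q_j)/2$. For $i\le j$ it follows that
$$\mathbb E\hat\psi_i\hat\psi_j=\mathbb E\big(\sqrt2\,a1\{\hat Y_n>0\}\hat\psi_i\big)=A_i:=p(q_i)\xi'(q_{i-1}). \tag{11}$$
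With $A_0=0$, this sequence is strictly increasing. Therefore
$$\big\|o_j-(\hat\psi_j-\hat\psi_{j-1})/\sqrt{m(A_j-A_{j-1})}\big\|=o_P(1).$$

**Step 4: the value.** By (10) and the last display, $Wv/\sqrt d=N+\sqrt{d/m}\,S$ up to a vector of norm $o_P(\sqrt d)$, where
$$N=|\bar v|g_0+\sqrt{Q\Delta}\sum_{j\ge1}g_j,\qquad S=\sqrt{Q\Delta}\sum_jc_j\frac{\hat\psi_j-\hat\psi_{j-1}}{\sqrt{A_j-A_{j-1}}}.$$
The error changes $h(v)$ by $o_P(1)$. What remains is a sum of i.i.d. terms, with total variance $O(1/d)$ and mean $\sqrt{2m/d}\;\mathbb E\,a\sigma(N+\sqrt{d/m}\,S)$.

Here $\mathbb E\,a\sigma(N)=0$, the entries of $S$ are bounded, and $|\bar v|^2\to Q\bar q$ by (6). Bounded convergence and (11) give
$$h(v)\to\sqrt{Q\Delta}\sum_jc_j\sqrt{A_j-A_{j-1}}.$$
By (9),
$$|u-y|^2\to[(R-1)^2y^2]+Q\Delta\sum_j[\lambda(R^{(j)})^2]/J_j.$$

Now let $n\to\infty$. If $q_j\to q\in(\bar q,1)$, then $(A_j-A_{j-1})/\Delta\to A'(q)$. By Fatou's lemma and (8), the first expression has limit inferior at least $\kappa\Gamma$. The summands of the second are at most $1/\min\lambda$, so it tends to $\varrho^2$ by (8). $\square$

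### A.4 Proof of Theorem 1

**The penalized problem.** Fix $\kappa$ and a solution of (3) and (4). Let $\epsilon(\kappa)^2$ be the left side of (5). Since $\bar\delta=\kappa\beta+(R-1)y$, Lemma 1(c) gives
$$c_*\kappa^2[\lambda]\le\epsilon(\kappa)^2\le2\kappa^2[\beta^2+\lambda]. \tag{12}$$
On $|u|\le K$, consider
$$\mathcal L_\kappa(u)=f(u)-\frac{|u-x|^2-|x|^2}{2\kappa}=h(\sqrt\lambda u)-\frac{|u-y|^2-|y|^2}{2\kappa}.$$
Choose $K$ so that this ball contains the attack ball and the points of Lemma 3. By Lemma 1(c), one $K$ serves all $\kappa$ in a compact interval.

By Lemma 1(b),
$$\kappa\Gamma-\frac{\varrho^2-[y^2]}{2\kappa}=\frac{\kappa\Gamma}2+\frac{[Ry^2]}{2\kappa}=\mathcal D(1,y).$$
Lemmas 2 and 3 therefore show that $\max\mathcal L_\kappa\to\mathcal D(1,y)$ in probability.

Fix a small $c>0$, and apply Lemma 2 with $\phi=1\pm c1_B$ and $b=y$. W.h.p., every $u$ with $\mathcal L_\kappa(u)\ge\mathcal D(1,y)-c^2$ satisfies
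$$\mp\frac c{2\kappa}|1_Bu|^2\le\mathcal D(1\pm c1_B,y)-\mathcal D(1,y)+2c^2.$$
The denominators in $\mathcal D$ are bounded away from zero, so we may expand in $c$. Doing the same with $\phi=1$ and $b=y\pm c1_Bx$, we get
$$|1_Bu|^2=[1_B(R^2y^2+\kappa^2\lambda T)]+O(c),\qquad\langle1_Bx,u\rangle=[1_BxRy]+O(c).$$
For $\delta=u-x$ this reads
$$|1_B\delta|^2=[1_B(\bar\delta^2+\kappa^2\lambda T)]+O(c),\qquad\langle1_Bx,\delta\rangle=[1_Bx\bar\delta]+O(c). \tag{13}$$

**Existence.** Let $x+\delta_\kappa$ maximize $\mathcal L_\kappa$. By (13), $|\delta_\kappa|\to\epsilon(\kappa)$, so $\epsilon(\kappa)$ does not depend on the chosen solution.

We have $\sup|\mathcal L_\kappa-\mathcal L_{\kappa'}|=O(|\kappa-\kappa'|)$. For $\kappa'$ close enough to $\kappa$, estimate (13) therefore applies to $\delta_{\kappa'}$, which shows that $\epsilon(\cdot)$ is continuous. By (12) it takes every positive value, so (3)–(5) are solvable.

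**The constrained problem.** Let $\epsilon(\kappa)=\epsilon$. For $\epsilon'<\epsilon$, choose $\kappa'$ with $\epsilon(\kappa')=\epsilon'$. Then $\delta_{\kappa'}$ is feasible w.h.p., and its optimality for $\mathcal L_{\kappa'}$ gives
$$f(x+\delta_{\kappa'})\ge f(x+\delta_\kappa)-\frac{\epsilon^2-\epsilon'^2}{2\kappa'}-o_P(1).$$
As $\epsilon'\uparrow\epsilon$, the bound (12) keeps $\kappa'$ in a compact subset of $(0,\infty)$. So a strongest perturbation $\delta$ satisfies $f(x+\delta)\ge f(x+\delta_\kappa)-o_P(1)$. It also satisfies $|\delta|\le|\delta_\kappa|+o_P(1)$. Hence it maximizes $\mathcal L_\kappa$ up to $o_P(1)$, and (13) applies for every small $c$. $\square$

### A.5 Proof of Theorem 2

If $\beta=0$, then $\epsilon^2=\varrho^2\le\kappa^2[\lambda]$. Hence
$$\tau_B^\star\ge\kappa^2[1_B\lambda T]/\epsilon^2\ge c_*\tau_B^\nabla.$$
Applying this also to the complement of $B$ gives the two-sided bound.

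For general $\beta$, consider the following elements of $L^2\oplus L^2$ under the limit law:
$$p=(\kappa\beta,\kappa\sqrt\lambda),\qquad p'=(\bar\delta,\kappa\sqrt{\lambda T}).$$
Their energy shares in $B$ are $\tau_B^\nabla$ and $\tau_B^\star$. By Lemma 1(c),
$$\|p-p'\|^2=\varrho^2+\kappa^2[\lambda]-2\kappa^2[\lambda\sqrt T]\le(2-2\sqrt{c_*})\|p\|^2.$$
The difference of the rank-one projections onto $p$ and $p'$ has extreme eigenvalues $\pm\sin\angle(p,p')$ and rank at most two. So the shares differ by at most $\sin\angle(p,p')\le\|p-p'\|/\|p\|$. $\square$

### A.6 Proof of Theorem 3

By (12), $\kappa\asymp\epsilon$. Lemma 1(a) bounds $t_0^2J(t_0)$, so $t_0$ stays away from $-1/\max\lambda$ and $J(t_0)$ is bounded. Then (3) gives $\theta_0=O(\kappa^2)$, and Lemma 1(a) gives $t_0=O(\kappa^4)$. Returning to (3),
$$\theta_0\sim\frac{\kappa^2[\lambda^2]}{\pi[\lambda x^2]},\qquad\bar\delta=\kappa\beta+O(\kappa^4).$$

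Substitute $\theta=r\theta_0$ on $(0,\theta_0)$ in the definition of $T$. Bounded convergence gives $T=1-\theta_0H(\lambda)/\pi+o(\theta_0)$, uniformly in frequency. Thus
$$\kappa^{-2}(\bar\delta^2+\kappa^2\lambda T)=\beta^2+\lambda-\theta_0\lambda H/\pi+o(\kappa^2),\qquad\kappa^2\sim\epsilon^2/[\beta^2+\lambda].$$
Expanding the ratio $\tau_B^\star$ proves the formula.

If $\lambda$ is constant, the coefficient has the sign of $\tau_B^\nabla-\omega_c$. If $\beta=0$, it has the sign of
$$[\lambda H]/[\lambda]-[1_B\lambda H]/[1_B\lambda].$$
This is negative when $H(\lambda(\omega))$ is strictly decreasing. $\square$

### A.7 Proof of Theorem 4

Constants here do not depend on $L$ or $d$.

One layer maps an angle $\theta$ to $\theta'=\arccos\xi(\cos\theta)$. We have $0<\theta'<\theta$ and $\theta'=\theta-\theta^2/(3\pi)+O(\theta^3)$. So $1/\theta'-1/\theta$ lies between two positive constants on $(0,\pi]$. After $L$ layers, every angle is at most $C/L$, and every angle that started at $1/L$ or more is at least $c/L$.

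On the sphere $\{|v|=1\}$, the canonical metric of $h_L$ therefore has diameter at most $C/(L\sqrt d)$. The sphere also contains $(cL)^{d-1}$ points at mutual canonical distance at least $c/(L\sqrt d)$. Let $\mu$ be the expected maximum of $h_L$ on the sphere. Sudakov's minoration gives $\mu\ge c\sqrt{\log L}/L$ for large $L$.

Cover the sphere by $(3/r)^d$ caps of radius $r=1/\log L$. By rotation invariance, all caps have the same expected maximum $\mu_r$. Subtract the value of $h_L$ at one fixed point, which leaves a field of variance at most $C/(L^2d)$. Gaussian concentration and a union bound then give $\mu\le\mu_r+C\sqrt{\log(3/r)}/L$. Hence
$$\mu_r\ge(1-C\eta_L)\mu,\qquad\eta_L=\sqrt{\log\log L/\log L}.$$
The maxima over the sphere and over any fixed cap are within $O_P(d^{-1/2})$ of their means.

Put $N(\delta)=|\sqrt\lambda(x+\delta)|$. By homogeneity, $f_L(x+\delta)\le N(\delta)(\mu+o_P(1))$ for all $\delta$.

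For a lower bound on the maximum, let $\delta_1=(1-C'r)\delta^\circ$. If $C'$ is large enough, the cap of relative radius $r$ around $\sqrt\lambda(x+\delta_1)$ corresponds to feasible perturbations. So w.h.p. the maximum is at least $(1-C\eta_L)N(\delta^\circ)\mu$. Every $\delta$ in the statement thus has
$$N(\delta)\ge(1-\eta-C\eta_L)N(\delta^\circ).$$

The quadratic $\chi N(\delta)^2-|\delta|^2$ is strongly concave and is maximized at $\delta^\circ$. Therefore
$$(1-\chi\max\lambda)|\delta-\delta^\circ|^2\le\chi\big(N(\delta^\circ)^2-N(\delta)^2\big)+|\delta|^2-|\delta^\circ|^2\le C(\eta+\eta_L)+o(1).\qquad\square$$

### A.8 Proof of Theorem 5

By stationarity we may take $x=0$. Let $\mathcal K=\{\sqrt\lambda\delta:|\delta|\le\epsilon\}$. Let $\mathcal A\subset\mathcal K$ consist of $0$ and the points with $|\tau_B(\delta)-[1_B]|>\eta$. Put $\ell=\log\epsilon$, and define $\Sigma$ by $\operatorname{vol}\mathcal K=\ell^de^{\Sigma d}$. Then $\Sigma=\log(\epsilon/\ell)+O(1)$. Below, $\epsilon$ is large and fixed, and $d\to\infty$.

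**Covering $\mathcal A$.** A point within $|\cdot|$-distance $\ell$ of $\mathcal A$ has $|\delta|\le\epsilon+C\ell$. It also has either $|\delta|\le\epsilon/2$ or $|\tau_B(\delta)-[1_B]|\ge\eta/2$. By concentration on the sphere, these points have volume at most $e^{-4cd}\operatorname{vol}\mathcal K$, for some $c\in(0,1)$ independent of $\epsilon$. So $e^{(\Sigma-4c)d}$ cubes of side $\ell$ cover $\mathcal A$.

**Packing $\mathcal K$.** Place cubes of side $\ell$ on the grid $e^c\ell\,\mathbb Z^d$. Comparing volumes with $(1-C\ell/\epsilon)\mathcal K$ shows that at least $e^{(\Sigma-2c)d}$ of them lie in $\mathcal K$. Two cubes whose indices differ by $n\in\mathbb Z^d$ are at distance at least $(e^c-1)\ell|n|$. For a small $r=r(c)>0$, at most $e^{cd}$ integer vectors have $|n|\le r$. A greedy choice therefore gives $e^{(\Sigma-3c)d}$ cubes in $\mathcal K$ at mutual distance at least $c'\ell$.

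**Comparing the maxima.** Ehrhard's inequality (1983) implies that $\Phi^{-1}\circ F$ is concave when $F$ is the distribution function of a Gaussian supremum. So the maximum of $h_{\cos}$ on one cube has the law of $\Psi(Z/\sqrt d)$, with $Z$ standard normal and $\Psi$ convex and nondecreasing. Comparison with a single point gives $\Psi(s)\ge s$. Dudley's bound gives
$$\Psi(0)\le C\int_0^2\sqrt{\log(1+\ell/r)}\,dr\le C\sqrt{\log\ell}.$$

Put $s_1^2=2\Sigma-7.5c$ and $s_2^2=2\Sigma-6.5c$. A union bound gives $\sup_{\mathcal A}h_{\cos}\le\Psi(s_1)$ w.h.p. Since $\Psi(0)\le s_2/2\le\Psi(s_2)/2$, convexity gives
$$\Psi(s_1)\le\big(1-c/(8\Sigma)\big)\Psi(s_2).$$

On the packed cubes, compare $h_{\cos}$ with independent copies of it, one per cube, each multiplied by $\gamma=(1-e^{-c'^2\ell^2/2})^{1/2}$. The copies have smaller increments. By Sudakov–Fernique and Jensen,
$$\mathbb E\max_{\mathcal K}h_{\cos}\ge\gamma\,\Psi\big(\mathbb E\max_iZ_i/\sqrt d\big)\ge\gamma\Psi(s_2),$$
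where the $Z_i$ are independent standard normals, one per cube. The maximum is within $O_P(d^{-1/2})$ of its mean.

For large $\epsilon$ we have $1-\gamma\le c/(16\Sigma)$. W.h.p. the maximum on $\mathcal K$ therefore exceeds the supremum on $\mathcal A$ by a positive constant independent of $d$. So a strongest perturbation lies outside $\mathcal A$ w.h.p. $\square$
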